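\documentclass[final,3p,authoryear,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}

\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bw{\boldsymbol{w}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bS{\boldsymbol{S}}
\def\bbeta{\boldsymbol{\beta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\bmu{\boldsymbol{\mu}}
\def\bpsi{\boldsymbol{\psi}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bvartheta{\boldsymbol{\vartheta}}
\def\wt{\widetilde}

\newtheorem{pro}{Proposition}

\journal{arXiv.org}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Identifiability for the\\ Contaminated Gaussian Cluster-Weighted Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The contaminated Gaussian cluster-weighted model (CWM) is a mixture of regressions that allows for outliers and leverage points in every group.
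Punzo and McNicholas showed it to be identifiable when any two groups have different regression coefficients or non-proportional error covariance matrices.
Their proof conditions on the covariates and invokes the identifiability of contaminated Gaussian mixtures, which in turn rests on that of Gaussian mixtures.
A short proof that assumes neither result is given here.
Comparing tails along one fixed curve shows that the joint density determines the distribution of a latent Gaussian parameter, and all the parameters of the model are read from that distribution.
The argument works under a weaker condition, which also admits groups that differ only through their covariates.
The assumption needed on the competing parameterization, left implicit in the original statement, is made exact.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When a finite mixture is used for clustering, its components are interpreted as groups.
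This interpretation presupposes identifiability: the density must determine the number of components and, up to their order, their parameters.

For data made up of a response $\bY\in\mathbb{R}^{d_{\bY}}$ and a random covariate $\bX\in\mathbb{R}^{d_{\bX}}$, the cluster-weighted model \citep[CWM;][]{Ger97} describes each group by a distribution for $\bX$ and a regression of $\bY$ on $\bX$.
\citet{PM14} take both the covariates and the regression errors to be contaminated Gaussian, so that atypical observations can be accommodated and detected; see \citet{PS24} for an extension to seemingly unrelated regressions.
The main theoretical result of \citet[][Proposition~2]{PM14} is a sufficient condition for the identifiability of this model.

The earlier work closest to that result is the following:
\begin{enumerate}
\item \citet{Tei63} proves that finite mixtures of univariate Gaussians are identifiable, by ordering the components so that one of them dominates in a limit; \citet{HMG06} use comparisons of this kind for elliptical families;
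\item \citet{YS68} show that identifiability amounts to linear independence of the components, and settle the multivariate Gaussian case;
\item \citet{PM16} deduce a condition for mixtures of contaminated Gaussians, by pairing the Gaussian terms that have equal means and proportional covariance matrices; \citet{YPM26} use the same condition for components with three Gaussian terms, again without covariates;
\item \citet{Hen00} treats mixtures of regressions by fixing a covariate value at which the regression functions take different values, a scheme that \citet{Dang17} follow for the Gaussian CWM.
\end{enumerate}
The proof of \citet{PM14}, the only one we know for their result, applies the third item within the scheme of the fourth, and so depends on the first two as well.
Much of its length is the cost of fixing the covariates: an exceptional set of covariate values has to be removed, the mixing weights become functions, and the distribution of $\bX$ has to be recovered in a second stage.

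The proof given here stays with the joint density and handles responses and covariates by one argument.
It borrows the dominant term from item~1, the linear independence viewpoint from item~2, and the pairing idea from item~3, together with the classical substitution of \citet{Kro82}, which turns a polynomial in several variables into a polynomial in one.
No theorem from these sources is assumed.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:relation} writes it as a Gaussian CWM with a latent parameter.
Section~\ref{sec:ident} states the identifiability result and compares it with the original, and Section~\ref{sec:discussion} closes with some remarks.
The two proofs are in \ref{app:A} and \ref{app:B}.

\section{The model}
\label{sec:model}

Write $\phi(\cdot;\bmu,\bSigma)$ for the Gaussian density with mean $\bmu$ and positive definite covariance matrix $\bSigma$.
For $0<\alpha<1$ and $\eta>1$, the contaminated Gaussian density is
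\begin{equation*}
f(\bw;\bmu,\bSigma,\alpha,\eta)=\alpha\,\phi(\bw;\bmu,\bSigma)+(1-\alpha)\,\phi(\bw;\bmu,\eta\bSigma).
\end{equation*}
The contaminated Gaussian CWM with $k$ components has density
\begin{equation}
p(\bx,\by;\bvartheta)=\sum_{j=1}^k\pi_j\,
f\left(\by;\bbeta_j'\bx^*,\bSigma_{\bY|j},\alpha_{\bY|j},\eta_{\bY|j}\right)
f\left(\bx;\bmu_{\bX|j},\bSigma_{\bX|j},\alpha_{\bX|j},\eta_{\bX|j}\right).
\label{eq:model}
\end{equation}
Here $\bx^*=(1,\bx')'$, each $\bbeta_j$ is a $(1+d_{\bX})\times d_{\bY}$ matrix, the $\pi_j$ are positive with sum one, and $\bvartheta$ collects the parameters.
Objects belonging to a second parameterization $\wt{\bvartheta}$ carry a tilde.

\section{Relation with the Gaussian CWM}
\label{sec:relation}

A single component of a Gaussian CWM is specified by a quadruple $\bpsi=(\bbeta,\bS_{\bY},\bmu,\bS_{\bX})$, with $\bS_{\bY}$ and $\bS_{\bX}$ positive definite, and has density
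\begin{equation*}
g_{\bpsi}(\bx,\by)=\phi\left(\by;\bbeta'\bx^*,\bS_{\bY}\right)\phi\left(\bx;\bmu,\bS_{\bX}\right).
\end{equation*}
Model~\eqref{eq:model} results from drawing this quadruple at random.
Let the group label $J$ equal $j$ with probability $\pi_j$.
Given $J=j$, let $A_{\bY}$ equal $1$ with probability $\alpha_{\bY|j}$ and $\eta_{\bY|j}$ otherwise and, independently, let $A_{\bX}$ equal $1$ with probability $\alpha_{\bX|j}$ and $\eta_{\bX|j}$ otherwise.
Put
\begin{equation*}
\bPsi=\left(\bbeta_J,\ A_{\bY}\bSigma_{\bY|J},\ \bmu_{\bX|J},\ A_{\bX}\bSigma_{\bX|J}\right).
\end{equation*}
Multiplying out the products in \eqref{eq:model} gives the finite sum
\begin{equation}
p(\bx,\by;\bvartheta)=\sum_{\bpsi}P(\bPsi=\bpsi)\,g_{\bpsi}(\bx,\by).
\label{eq:latent}
\end{equation}
The four values of $\bPsi$ in a group correspond to its typical points, outliers, good leverage points, and bad leverage points.

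The next proposition says that the coefficients in \eqref{eq:latent} are unique.
It is the Gaussian theorem of \citet{YS68} in regression coordinates; we prove it directly, so that no part of the work is left to a citation.

\begin{pro}
\label{pro:independence}
If $\bpsi_1,\ldots,\bpsi_m$ are distinct and $c_1,\ldots,c_m$ are real numbers such that $\sum_{i=1}^m c_i\,g_{\bpsi_i}=0$ almost everywhere, then $c_1=\cdots=c_m=0$.
\end{pro}
\begin{proof}
See \ref{app:A}.
\end{proof}

\section{Identifiability}
\label{sec:ident}

Contamination changes a quadruple only by rescaling its two covariance matrices.
It therefore leaves unchanged the \emph{signature}
\begin{equation*}
\sigma(\bpsi)=\left(\bbeta,\ \frac{\bS_{\bY}}{\tr\bS_{\bY}},\ \bmu,\ \frac{\bS_{\bX}}{\tr\bS_{\bX}}\right).
\end{equation*}
That is, writing $\sigma_j=\sigma(\bbeta_j,\bSigma_{\bY|j},\bmu_{\bX|j},\bSigma_{\bX|j})$ for the signature of group $j$, we have
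\begin{equation}
\sigma(\bPsi)=\sigma_J.
\label{eq:signature}
\end{equation}
Call $\bvartheta$ \emph{separated} if $\sigma_1,\ldots,\sigma_k$ are distinct.
The condition of \citet{PM14}, in the Frobenius norm, is
\begin{equation}
\left\|\bbeta_j-\bbeta_l\right\|_2^2+\left\|\bSigma_{\bY|j}-a\bSigma_{\bY|l}\right\|_2^2\neq 0
\qquad\text{for all $j\neq l$ and all $a>0$}.
\label{eq:PM}
\end{equation}
It says that the signatures can be told apart by their first two entries alone, and so it implies that $\bvartheta$ is separated.

\begin{pro}
\label{pro:main}
Let $\bvartheta$ and $\wt{\bvartheta}$ be parameterizations of model~\eqref{eq:model}, with $k$ and $\wt{k}$ components, such that $p(\bx,\by;\bvartheta)=p(\bx,\by;\wt{\bvartheta})$ for almost all $(\bx,\by)$.
Assume that $\bvartheta$ is separated, and that
\begin{center}
\textup{(i)} $\wt{\bvartheta}$ is separated \qquad or \qquad \textup{(ii)} $\wt{k}\leq k$.
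\end{center}
Then $k=\wt{k}$, and the components of $\wt{\bvartheta}$ can be relabeled so that, for $j=1,\ldots,k$, we have $\pi_j=\wt{\pi}_j$ and
\begin{align*}
\bbeta_j&=\wt{\bbeta}_j, & \bSigma_{\bY|j}&=\wt{\bSigma}_{\bY|j}, & \alpha_{\bY|j}&=\wt{\alpha}_{\bY|j}, & \eta_{\bY|j}&=\wt{\eta}_{\bY|j},\\
\bmu_{\bX|j}&=\wt{\bmu}_{\bX|j}, & \bSigma_{\bX|j}&=\wt{\bSigma}_{\bX|j}, & \alpha_{\bX|j}&=\wt{\alpha}_{\bX|j}, & \eta_{\bX|j}&=\wt{\eta}_{\bX|j}.
\end{align*}
In particular, the class of contaminated Gaussian CWMs satisfying \eqref{eq:PM}, with any number of components, is identifiable.
\end{pro}
\begin{proof}
See \ref{app:B}.
\end{proof}

\subsection{Comparison with the original statement}
\label{subsec:statement}

\citet[][Proposition~2]{PM14} display condition~\eqref{eq:PM} for $\bvartheta$ only.
It has to be understood as a restriction on the model class, and hence on $\wt{\bvartheta}$ too, as \citet{Dang17} make explicit for the Gaussian CWM.
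Indeed, if $\wt{\bvartheta}$ were unrestricted, one could replace a component of $\bvartheta$ by two copies of half the weight and obtain the same density with $\wt{k}=k+1$.
Case~(i) contains the original result, so understood.
Case~(ii) imposes no separation on $\wt{\bvartheta}$ and asks only for $\wt{k}\leq k$, which the conclusion itself requires.
Proposition~\ref{pro:main} thus covers every pair $(\bvartheta,\wt{\bvartheta})$ that satisfies the displayed hypothesis and for which the conclusion is true.

Separation is strictly weaker than \eqref{eq:PM}.
For example, two groups with the same regression and the same error distribution, but with different covariate means, violate \eqref{eq:PM} and are separated.

Some such condition is needed even if $k=\wt{k}$, because the terms of a mixture of mixtures may be regrouped \citep[cf.][]{DGR07}.
Take $d_{\bY}=1$ and two equally weighted groups that agree in everything except the pair of variances $(\bSigma_{\bY|j},\eta_{\bY|j}\bSigma_{\bY|j})$.
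The pairs $(1,3)$ and $(2,4)$ then give the same density as the pairs $(1,4)$ and $(2,3)$.

\subsection{Comparison with the original proof}
\label{subsec:proof}

The original proof computes the marginal density of $\bX$ and divides by it, constructs a null set of covariate values outside which different regression functions take different values, and applies the theorem of \citet{PM16} at each remaining $\bx$.
It then integrates over $\bx$ to recover the $\pi_j$, and appeals to the identifiability of the contaminated Gaussian distribution to recover the covariate parameters.
The theorem it applies is itself obtained from that of \citet{YS68}, by examining the possible matchings of typical and inflated terms.

\ref{app:B} replaces everything in this chain above the Gaussian theorem, including the result on contaminated mixtures.
By \eqref{eq:signature}, the group label is a function of $\bPsi$, and what remains is to read off a two-point distribution.
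\ref{app:A} replaces the Gaussian theorem.
The classical proof of that theorem passes to transforms, chooses a direction adapted to the given components, and invokes the univariate case.
Here a single explicit curve orders all the densities $g_{\bpsi}$ at once, in every dimension.

\section{Discussion}
\label{sec:discussion}

The identifiability of the contaminated Gaussian CWM has been derived from two elementary facts: a nonconstant real polynomial in one variable tends to $+\infty$ or $-\infty$, and contamination preserves the signature of a group.
Two limits of the result should be kept in mind.
\begin{itemize}
\item The constraints $0<\alpha<1$ and $\eta>1$, which belong to the original definition of the model, are essential.
If $\eta=1$, the density $f$ does not depend on $\alpha$; if $\alpha=1$, it does not depend on $\eta$.
\item Separation is a sufficient condition.
When groups share a signature, the distribution of $\bPsi$ is still determined, by Proposition~\ref{pro:independence}, but we have not characterized when its atoms can be assembled into $k$ groups in only one way.
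\end{itemize}

\appendix

\section{Proof of Proposition~\ref{pro:independence}}
\label{app:A}

\begin{proof}
Write $g_i=g_{\bpsi_i}$, $d=d_{\bX}+d_{\bY}$, and $\bw=(\bx,\by)\in\mathbb{R}^d$.
The $g_i$ are distinct, because $g_{\bpsi}$ determines $\bpsi$ through the mean and covariance matrix of $\bX$ and those of $\bY$ given $\bX$.
Distinct probability densities are not proportional.
Hence, for $i\neq l$, the function $\ln(g_i/g_l)$ is a nonconstant polynomial in $\bw$ of degree at most two.

Restrict it to the curve
\begin{equation*}
\bgamma(t)=\left(t,\ t^{3},\ t^{9},\ \ldots,\ t^{3^{d-1}}\right).
\end{equation*}
A monomial $w_1^{e_1}\cdots w_d^{e_d}$ with exponents in $\{0,1,2\}$ becomes $t^{e_1+3e_2+\cdots+3^{d-1}e_d}$.
By uniqueness of base-three expansions, different monomials become different powers of $t$, so the restriction is a nonconstant polynomial in $t$.
Therefore $g_i/g_l$ tends to $0$ or to $\infty$ along $\bgamma$ as $t\to\infty$.
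The transitive relation ``$g_i/g_l\to0$ along $\bgamma$'' is thus a strict total order on $g_1,\ldots,g_m$.

Suppose that some coefficient is nonzero, and let $g_l$ be the largest density, in this order, among those with a nonzero coefficient.
By continuity, $\sum_i c_ig_i$ vanishes everywhere.
Dividing by $g_l$ and letting $t\to\infty$ along $\bgamma$ gives $c_l=0$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{pro:main}}
\label{app:B}

\begin{proof}
Subtracting the two representations \eqref{eq:latent} and applying Proposition~\ref{pro:independence} shows that $\bPsi$ and $\wt{\bPsi}$ have the same distribution.
So do $\sigma(\bPsi)$ and $\sigma(\wt{\bPsi})$.
As all the weights are positive, \eqref{eq:signature} gives
\begin{equation*}
\left\{\sigma_1,\ldots,\sigma_k\right\}=\left\{\wt{\sigma}_1,\ldots,\wt{\sigma}_{\wt{k}}\right\}.
\end{equation*}
The set on the left has $k$ elements.
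Hence $\wt{k}\geq k$, with equality if and only if $\wt{\bvartheta}$ is separated.
Under either (i) or (ii), therefore, $\wt{k}=k$ and we can relabel so that $\sigma_j=\wt{\sigma}_j$ for all $j$.
In particular, $\bbeta_j=\wt{\bbeta}_j$ and $\bmu_{\bX|j}=\wt{\bmu}_{\bX|j}$.

Since the signatures are distinct, the events $\{J=j\}$ and $\{\wt{J}=j\}$ are $\{\sigma(\bPsi)=\sigma_j\}$ and $\{\sigma(\wt{\bPsi})=\sigma_j\}$.
Thus $\pi_j=\wt{\pi}_j$, and $\bPsi$ given $J=j$ has the same distribution as $\wt{\bPsi}$ given $\wt{J}=j$.
For the second entry of the quadruple, with $\delta$ denoting a point mass, this reads
\begin{equation*}
\alpha_{\bY|j}\,\delta_{\bSigma_{\bY|j}}+\left(1-\alpha_{\bY|j}\right)\delta_{\eta_{\bY|j}\bSigma_{\bY|j}}
=
\wt{\alpha}_{\bY|j}\,\delta_{\wt{\bSigma}_{\bY|j}}+\left(1-\wt{\alpha}_{\bY|j}\right)\delta_{\wt{\eta}_{\bY|j}\wt{\bSigma}_{\bY|j}}.
\end{equation*}
Each side has exactly two atoms, because every $\alpha$ lies in $(0,1)$ and every $\eta$ exceeds one.
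The atom of smaller trace gives $\bSigma_{\bY|j}=\wt{\bSigma}_{\bY|j}$, its mass gives $\alpha_{\bY|j}=\wt{\alpha}_{\bY|j}$, and the ratio of the two traces gives $\eta_{\bY|j}=\wt{\eta}_{\bY|j}$.
The fourth entry gives the same three equalities with $\bX$ in place of $\bY$.
\end{proof}

\end{document}
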